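# Approximability of Minimum-Power Multicast Routing as a Function of Dimension and Path Loss

Claude

*Autonomous unpublished manuscript*

**Abstract**—Wan *et al.* (2004) turned every $\rho$-approximation Steiner tree algorithm into a $c\rho$-approximation for Min-Power Asymmetric Multicast Routing in the plane with path-loss exponent $\kappa\ge2$. In $\mathbb R^d$ their argument needs $\kappa\ge d$, and the geometric constant $c$ is exponential in $d$. In this paper, we reduce the ratio for $\kappa\ge d$ to $6+3\ln c$. We then give, for all $d\ge2$ and $\kappa\ge1$, a deterministic polynomial-time algorithm with ratio $O(d+\eta\ln k)$, where $k$ is the number of destinations and $\eta=\max\{0,1-\kappa/(d-1)\}$. The ratio is thus $O(d)$ whenever $\kappa\ge d-1$. In particular, it is constant in the plane for all $\kappa\ge1$ and in three dimensions for all $\kappa\ge2$. For fixed $d\ge3$ and $\kappa>1$, both terms are necessary up to absolute constant factors: a ratio of $d/8-O(\ln d)$ is NP-hard to achieve, and for $\kappa<d-1$ a ratio of $(1-\epsilon)\eta\ln k$ is impossible unless $\mathrm{NP}\subseteq\mathrm{BPP}$. We do not improve the known constants for the plane with $\kappa\ge2$.

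**Index Terms**—Approximation algorithms, hardness of approximation, multicast routing, power control.

## I. INTRODUCTION

A node of an ad hoc wireless network reaches all nodes within its range by one transmission, and pays for that range with battery power. A multicast routing must therefore balance a few long transmissions against many short relays. The balance depends on how fast the signal decays and on the dimension of the space that the nodes occupy.

We consider a set $V$ of nodes with rational coordinates in $\mathbb R^d$. The dimension $d\ge2$ and the rational path-loss exponent $\kappa\ge1$ are fixed. A transmission from $v$ with range $r$ reaches the closed ball $B(v,r)$ and costs $r^\kappa$. A session $(s,D)$ has a source $s$ and a set $D\subseteq V\setminus\{s\}$ of $k$ destinations. A routing is an arborescence rooted at $s$ and containing $D$, in which each node transmits as far as its farthest child. Min-Power Asymmetric Multicast Routing asks for a routing of least total power, which we denote by opt. Broadcast is the case $D=V\setminus\{s\}$.

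### A. Exponents at Least the Dimension

Let $c$ be the supremum of $\sum_e\|e\|^d$ over the Euclidean minimum spanning trees (MSTs) of finite subsets of the unit ball that contain its center. Wan *et al.* [17] proved that, in the plane with $\kappa\ge2$, orienting a $\rho$-approximate Steiner tree yields a $c\rho$-approximation. Their proof applies in $\mathbb R^d$ when $\kappa\ge d$.

Both factors have since been improved. Ambühl [1] proved that $c=6$ in the plane, Navarra [15] that $c\le18.8$ for $d=3$, and Flammini *et al.* [10] that $c\le3^d-1$ in general. Byrka *et al.* [5] obtained $\rho=\ln4+\epsilon$, and a recent preprint [19] goes below $\ln4$. In the plane one can even take $\rho=1+\epsilon$, by applying the planar approximation scheme of [4] to the Gabriel graph. However, $c$ is at least the kissing number, so $c\rho$ is always exponential in $d$.

For broadcast, Caragiannis *et al.* [6] reduced the ratio to $2\ln c-2\ln2+2$. Their algorithm improves a spanning tree of all the nodes, and so does not have to select relays. We obtain the ratio $6+3\ln c$ for arbitrary multicast sessions. This is less than $14.9$ for $d=3$ and at most $3.3d+6$ in general.

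Fuchs [11] proved that broadcast is APX-hard for $d\ge3$ and $\kappa>1$. We strengthen this to hardness within $d/8-O(\ln d)$. Hence our ratio, and also that of [6], has the best possible order of growth in $d$ unless $\mathrm P=\mathrm{NP}$.

### B. Exponents Below the Dimension

When $\kappa<d$, a fine grid of destinations shows that the weight of a Steiner minimum tree can exceed opt by an unbounded factor (see [8]). This range includes free-space propagation in three dimensions, where $\kappa=2$. To our knowledge, the best published ratio for $1<\kappa<d$ is $O(\ln k)$, which holds for arbitrary symmetric costs [7], [14]. Put
$$\eta=\max\Big\{0,\;1-\frac{\kappa}{d-1}\Big\}.$$
We give an algorithm whose ratio is $O(d+\eta\ln k)$ and also at most $3\eta\ln k+O(d\ln d)$, with absolute implied constants. The constant-ratio guarantee of [17] therefore extends to every $\kappa\ge d-1$. For $1<\kappa<d-1$, we show that the coefficient of $\ln k$ cannot be less than $\eta$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

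The reason for the threshold $d-1$ is as follows. Destinations inside a transmission ball can be served in groups, so only the relay paths that leave the ball need separate connections. These paths can be joined along the boundary sphere, which has dimension $d-1$.

Several of our tools are borrowed. We use the spiders of Klein and Ravi [13], the relative greedy method of Zelikovsky [18] as brought to broadcasting in [6], threshold rounding as in [2], and a packing lemma of Bollobás and Meir [3]. Chains of closely spaced nodes are a standard device in hardness proofs for range assignment [8], [11].

Section II proves the lower bounds. Section III presents the algorithms, and Section IV summarizes the results.

## II. SOME LOSS IS UNAVOIDABLE

In this section $d\ge3$ and $\kappa>1$. Both lower bounds come from one embedding of Set Cover. Consider an instance with elements $1,\dots,k$ and sets $S_1,\dots,S_m$. Let $K$ be the size of a minimum cover, and let $\nu=k+m$.

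Let $\Pi\subseteq\mathbb Z^{d-1}$ be a set of *positions* that contains $0$ and lies within distance $R$ of $0$, where $R\ge1$ is polynomially bounded in $\nu$. A *placement* consists of injections $\pi_j:S_j\cup\{0\}\to\Pi$ with $\pi_j(0)=0$. A *move* is a triple $(j,p,r)$, where $1\le j\le m$, $p\in\Pi$, and $r$ is the distance from $p$ to some other position. It costs $r^\kappa\ge1$, and it *serves* the elements $i\in S_j$ with $\|\pi_j(i)-p\|\le r$.

*Lemma 1:* Given a placement, one can construct in polynomial time a network in $\mathbb R^d$ and a session with $k$ destinations such that:

1. some routing of power at most $(1+1/\nu)KR^\kappa$ reaches every node;
2. any routing of power less than $mR^\kappa$ can be converted in polynomial time into a set of moves that serves all elements and has no greater total cost.

*Proof:* Write points as $(x,z)$ with $x\in\mathbb R^{d-1}$, and call $z$ the height. Let $e_1,e_2$ be the first two unit vectors of $\mathbb R^{d-1}$. Put $M=\lceil mR\rceil$ and $\Lambda=10M$.

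Give the pairs $(j,i)$ with $i\in S_j\cup\{0\}$ distinct heights $z(j,i)\in\{\Lambda,2\Lambda,\dots,H\Lambda\}$, where $H$ is the number of pairs. Do so in such a way that, for each fixed $j$, the second coordinate of $\pi_j(i)$ does not increase with $z(j,i)$.

For $0\le i\le k$, *bus* $i$ is the segment $\{i\Lambda e_1+2\Lambda e_2\}\times[0,H\Lambda]$. For each pair $(j,i)$, *column* $(j,i)$ is the segment $\{j\Lambda e_1+\pi_j(i)\}\times[0,z(j,i)]$. *Arm* $(j,i)$ joins the top of this column to bus $i$ by three segments at height $z(j,i)$:

- the first runs in direction $e_2$ until the second coordinate is $\Lambda$;
- the second runs straight to $i\Lambda e_1+\Lambda e_2$;
- the third runs in direction $e_2$ to the bus.

Let $W_i$ be the connected set formed by bus $i$ and all columns and arms $(j,i)$.

We claim the following. Suppose that a ball of radius $r\le M$, centered on $W_i$, meets at least two of the sets $W_0,\dots,W_k$. Then there is an index $j$ such that every $W_{i'}$ met by the ball satisfies
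$$i'\in S_j\cup\{0\}\quad\text{and}\quad\|\pi_j(i')-\pi_j(i)\|\le r.\tag{1}$$

The ball has diameter at most $\Lambda/5$, so it meets at most one arm. If it meets a bus, then it meets no other bus and no column, and any arm it meets ends on that bus. Since it meets two of the sets, it must therefore meet a column and no bus. All columns that it meets have the same index $j$. Let $\varphi(x,z)=x-j\Lambda e_1$.

If the ball also meets an arm, then this is an arm $(j,i'')$ with the same $j$, and only its first segment is met. In that case we modify $\varphi$ by truncating the second coordinate from above at the second coordinate of $\pi_j(i'')$. Any column $(j,i')$ met by the ball has $z(j,i')\ge z(j,i'')$, so the truncation does not move its image.

In both cases $\varphi$ is 1-Lipschitz and maps the points of $W_{i'}$ in the ball to $\pi_j(i')$. This proves (1). Taking $r=0$ shows that the sets $W_i$ are disjoint.

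Now place nodes at all endpoints of segments, and along the segments at spacing at most $\xi$. This takes $\mathrm{poly}(\nu)/\xi$ nodes. Since $\kappa>1$, an inverse-polynomial $\xi$ lets all nodes transmit with range $\xi$ at total cost at most $1/\nu$. The source is a node of $W_0$, and each $W_i$ with $i\ge1$ contains one destination.

For part 1, give every node range $\xi$, and give the node $(j\Lambda e_1,0)\in W_0$ range $R$ for each $S_j$ in a minimum cover.

For part 2, note that all ranges are less than $M$. By (1), a transmission of range $r$ from $W_i$ that reaches another set gives a move $(j,\pi_j(i),r')$ with $r'\le r$. This move serves every element $i'$ for which $W_{i'}$ is met by the transmission. Every $W_{i'}$ with $i'\ge1$ is entered from outside, so all elements are served. ■

We begin with the dependence on the dimension. Trevisan [16] proved that Set Cover with sets of size at most $\Delta$ is NP-hard to approximate within $\ln\Delta-O(\ln\ln\Delta)$.

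*Theorem 2:* For every $d\ge3$ and $\kappa>1$, no polynomial-time algorithm has approximation ratio below $d/8-O(\ln d)$ unless $\mathrm P=\mathrm{NP}$. The implied constant is absolute, and the bound holds even for broadcast.

*Proof:* Take a maximal subset of $\{-1,1\}^{d-1}$ with pairwise Hamming distances at least $(d-1)/4$. By Hoeffding's inequality, a Hamming ball of that radius contains at most an $e^{-(d-1)/8}$ fraction of the cube. So the subset has size $\Delta\ge e^{(d-1)/8}$.

Let $\Pi$ consist of this subset and $0$, and let $R=\sqrt{d-1}$. Distinct positions are at distance at least $R$, so every move costs at least $R^\kappa$.

Apply Lemma 1, with any placement, to an instance whose sets have size at most $\Delta$. A routing of power $w$ yields a cover of size at most $w/R^\kappa$: take the sets named by its moves, or all sets if $w\ge mR^\kappa$. A ratio $\gamma$ for routing thus gives the ratio $(1+1/\nu)\gamma$ for Set Cover. Instances with bounded $\nu$ can be solved exactly, so the bound follows from [16]. By part 1 of Lemma 1, the argument is unchanged if all nodes other than $s$ are destinations. ■

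Next, we treat $\kappa<d-1$. The sets will now be large, so cheap moves that serve only part of a set cannot be excluded. A random placement limits their use. We rely on the theorem of Dinur and Steurer [9, Corollary 1.5] that, for every $\alpha>0$, Set Cover is NP-hard to approximate within $1-\alpha$ times the natural logarithm of the instance size.

*Theorem 3:* Let $d\ge3$, $1<\kappa<d-1$, and $0<\gamma<1$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm has approximation ratio $\gamma\eta\ln k+O(1)$.

*Proof:* Suppose that such an algorithm exists. All asymptotics below are for $\nu\to\infty$ with $d,\kappa,\gamma$ fixed. Let $R=\lceil(\nu\ln\nu)^{1/(d-1)}\rceil$, let $\Pi$ consist of all integer points within distance $R$ of $0$, and let $\Delta=|\Pi|-1$. Then
$$\Delta=\Theta(\nu\ln\nu),\qquad R^\kappa=\nu^{1-\eta+o(1)}.$$
Choose the injections $\pi_j$ independently and uniformly at random, and run the algorithm on the network of Lemma 1. The power is at most $LKR^\kappa$, where $L=(\gamma\eta+o(1))\ln\nu$ does not depend on the placement.

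If the power is at least $mR^\kappa$, we output all $m\le LK$ sets. Otherwise we obtain moves of total cost at most $LKR^\kappa$ that serve all elements. Their number is at most
$$Z=\lceil LKR^\kappa\rceil=K\nu^{1-\eta+o(1)}.$$

Call a move *long* if $r\ge\ln\nu$. For any set $\mathcal M$ of long moves, let $F_j$ be the set of nonzero positions lying within distance $r$ of $p$ for some $(j,p,r)\in\mathcal M$. Define
$$f_j=\min\Big\{1,\frac{|F_j|}{\Delta-k}\Big\},\qquad \mu(\mathcal M)=\sum_{i=1}^k\ \prod_{j:\,i\in S_j}(1-f_j).$$
Let $X(\mathcal M)$ be the number of elements that $\mathcal M$ does not serve.

Fix $\mathcal M$, and reveal the placement one element at a time. Given the past, the events $\pi_j(i)\in F_j$ are independent over $j$ and have probabilities at most $f_j$. Hence $X(\mathcal M)$ stochastically dominates a sum of independent Bernoulli variables with total mean $\mu(\mathcal M)$. The Chernoff bound gives
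$$\Pr[X(\mathcal M)\le\mu(\mathcal M)/2]\le e^{-\mu(\mathcal M)/8}.$$
For large $\nu$ there are at most $(m|\Pi|^2+1)^Z\le\nu^{4Z}$ sets of at most $Z$ long moves. So, with probability at least $1-1/\nu$, all of them satisfy
$$\mu(\mathcal M)\le\max\{40Z\ln\nu,\ 2X(\mathcal M)\}.\tag{2}$$

Assume (2), and let $\mathcal M$ now be the set of long moves obtained from the algorithm. Each of the other moves serves $O(\ln^{d-1}\nu)$ elements. Thus $X(\mathcal M)=O(Z\ln^{d-1}\nu)$, and
$$\mu(\mathcal M)\le K\nu^{1-\eta+o(1)}.$$
Comparing lattice-point counts with volumes, the number of positions within range of a long move is at most
$$(1+o(1))\,\Delta\min\{1,(r/R)^{d-1}\}\le(1+o(1))\,\Delta\,(r/R)^\kappa.$$
Therefore $\sum_jf_j\le(1+o(1))LK$.

Select each $S_j$ independently with probability $f_j$. The expected number of uncovered elements is $\mu(\mathcal M)$. Cover them greedily. Each greedy step covers at least a $1/K$ fraction of what remains, and at least one element, so $u$ elements need at most $K(2+\ln(1+u/K))$ steps. By concavity, the expected size of the whole cover is at most
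$$(1+o(1))LK+K\Big(2+\ln\Big(1+\frac{\mu(\mathcal M)}K\Big)\Big)\le(\gamma\eta+1-\eta+o(1))K\ln\nu.$$
Since $\gamma\eta+1-\eta<1$, Markov's inequality and repetition give, with high probability, a cover of size at most $(1-\alpha)K\ln\nu$ for a fixed $\alpha>0$. The procedure does not need to know $K$, and $\nu$ is at most the instance size. By [9], $\mathrm{NP}\subseteq\mathrm{BPP}$. ■

## III. APPROXIMATION ALGORITHMS

Let $G$ be the complete graph on $V$ with weights $\omega(uv)=\|uv\|^\kappa$, and let $\delta$ be the shortest-path distance in $G$. A path can be traversed in either direction with power equal to its weight. We describe routings as collections of transmissions. Keeping the largest range at each node and extracting an arborescence does not increase the cost.

Fix an optimal routing $T$. Let $r_v$ be the range of $v$ in $T$, and let $B_v=B(v,r_v)$, so that $\mathrm{opt}=\sum_vr_v^\kappa$.

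We will twice decompose a subarborescence of $T$ rooted at $s$ into paths. Each nonleaf node selects one child, and the selected arcs partition the nodes into directed paths that end at leaves. One path starts at $s$. Every other path starts at a child of some node $u$, and is called a *side path* of $u$. Each node has at most one selected outgoing arc, so the paths have total weight at most opt.

The algorithms use a number $g$ with
$$\mathrm{opt}<g\le\Big(1+\frac1{100k}\Big)\mathrm{opt}.$$
Since opt lies between $\max_{t\in D}\delta(s,t)$ and $k$ times this value, we can try polynomially many candidates for $g$, discard the runs that fail, and keep the best routing. We treat $\kappa$th powers as exact. Rounding them up to rationals within a factor $1+1/(100k)$ multiplies the ratios by at most this factor, which our bounds absorb.

The following accounting for greedy algorithms is standard (see [18]). We write $\ln^+x=\max\{0,\ln x\}$.

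*Lemma 4:* Let $a>0$ and $b\ge0$. Suppose that a nonnegative potential $\Phi$ starts at $\Phi_0$. While $\Phi>a+b$, a step lowers it by some $y>0$ at cost at most $ay/(\Phi-b)$. Then the total cost plus the final potential is at most $a+b+a\ln^+(\Phi_0/a)$.

*Proof:* Let $f(x)=1$ for $x\le a+b$, and $f(x)=a/(x-b)$ otherwise. Since $f$ is nonincreasing, a step costs at most $\int_{\Phi-y}^{\Phi}f$. The final potential equals the integral of $f$ from $0$ to that potential. So the sum is at most $\int_0^{\Phi_0}f$, which is at most the stated bound. ■

### A. Exponents at Least the Dimension

We first show how to reach a nonempty subset $D'\subseteq D$ that has a moderately light Steiner tree. This part is valid for every $\kappa$. Call the nodes of $Y=\{s\}\cup D'$ *terminals*.

A *spider* consists of a ball $B=B(v,r)$, where $r=\|vu\|$ for some $v,u\in V$, and a nonempty set $X\subseteq Y$ of *feet*. Its cost is
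$$2r^\kappa+\sum_{x\in X}\delta(x,B),\qquad\text{where }\ \delta(x,B)=\min_{u\in V\cap B}\delta(x,u).$$
Once any one foot is reached, this cost suffices to reach all the feet. The signal follows a shortest path into $B$, hops to $v$, is transmitted to all of $B$, and follows shortest paths to the other feet.

For a family $\mathcal F$ of subsets of $Y$, consider the complete graph on $Y$ in which a pair has weight $0$ if it lies in a member of $\mathcal F$, and otherwise has its $\delta$-distance as weight. Let $\Phi(\mathcal F)$ be the weight of an MST of this graph, and put
$$\mathrm{gain}_{\mathcal F}(X)=\Phi(\mathcal F)-\Phi(\mathcal F\cup\{X\}).$$

*Lemma 5:* There are spiders of total cost at most $3\,\mathrm{opt}$ whose gains, for every $\mathcal F$, sum to at least $\Phi(\mathcal F)-4\,\mathrm{opt}$.

*Proof:* Restrict $T$ to the paths from $s$ to $D'$, and decompose the result into paths. For each node $u$ that has side paths, let $X_u\subseteq D'$ be the set of their last nodes. Each side path of $u$ starts in $B_u$. So the spider $(B_u,X_u)$ costs at most $2r_u^\kappa$ plus the weight of these paths, and the total cost is at most $3\,\mathrm{opt}$.

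Form a forest from all the paths and, for each such $u$, the arc from $u$ to one of its side paths. It contains $Y$ and has weight at most $2\,\mathrm{opt}$. It becomes connected when each $X_u$ is merged into a point. By shortcutting an Euler tour, each component can be replaced by a tree on its terminals whose $\delta$-weight is at most twice as large. Hence adding all the sets $X_u$ to any $\mathcal F$ brings $\Phi$ down to at most $4\,\mathrm{opt}$.

It remains to see that this joint decrease is at most the sum of the gains. We have $\Phi(\mathcal F)=\int_0^\infty(q(\tau)-1)\,d\tau$, where $q(\tau)$ counts the components formed by the edges of weight at most $\tau$. Adding one set lowers $q(\tau)$ by one less than the number of components it meets. Adding several sets lowers $q(\tau)$ by at most the sum of these amounts. Integration completes the proof. ■

The algorithm Best Spider First (BSF) starts with $\mathcal F=\emptyset$. While $\Phi(\mathcal F)>7g$, it sets
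$$\lambda=\frac{\Phi(\mathcal F)-4g}{3g},$$
chooses a spider maximizing $\mathrm{gain}-\lambda\cdot\mathrm{cost}$, and adds its set of feet to $\mathcal F$. The run fails if this maximum is not positive. At the end, the chosen spiders and the positive-weight edges of the final MST connect $Y$. Starting from $s$, BSF uses each of them once, after one of its terminals has been reached.

*Lemma 6:* Suppose that $G$ has a Steiner tree for $Y$ of weight at most $Cg$, where $C\ge2$. Then BSF runs in polynomial time and reaches $D'$ with power at most $(5.79+3\ln C)g$.

*Proof:* To find the best spider, try all balls $B$. Add a new vertex to the graph defining $\Phi(\mathcal F)$, and join it to each $x\in Y$ with weight $\lambda\delta(x,B)$. An MST of the enlarged graph has weight
$$\min_{\emptyset\ne X\subseteq Y}\Big(\Phi(\mathcal F\cup\{X\})+\lambda\sum_{x\in X}\delta(x,B)\Big).$$
Indeed, a set of old edges completes the star on $X$ to a connected graph exactly when it connects $Y$ with $X$ merged. The neighbors of the new vertex in the MST are therefore the best feet for $B$.

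By Lemma 5 and $g>\mathrm{opt}$, some spider has $\mathrm{gain}>\lambda\cdot\mathrm{cost}$. So each step has positive gain. It then merges components of the zero-weight edges, and there are at most $k$ steps.

Initially $\Phi\le2Cg$, again by shortcutting an Euler tour. Lemma 4 with $a=3g$ and $b=4g$ bounds the power by $(7+3\ln(2C/3))g\le(5.79+3\ln C)g$. ■

*Theorem 7:* For $\kappa\ge d$, the approximation ratio of BSF with $D'=D$ is at most $6+3\ln c$, which is at most $3.3d+6$.

*Proof:* As in [17, Lemma 4], replace the arcs leaving each node $v$ of $T$ by a Euclidean MST of $v$ and its children. Its edges have length at most $r_v$, so its weight is at most $cr_v^\kappa$. This gives a Steiner tree of weight at most $c\cdot\mathrm{opt}$. Shortest paths from $s$ give one of weight at most $k\cdot\mathrm{opt}$.

Apply Lemma 6 with $C=\min\{c,2k\}$. Passing from $g$ to opt adds at most $(5.79+3\ln2k)/(100k)<0.08$ to the ratio. Finally, $c\le3^d-1$ by [10]. ■

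### B. Exponents Below the Dimension

Through Lemma 11 we assume $1\le\kappa<d$. The plan is to partition $D$ into groups, reach one representative of each group by BSF, and then cover the groups by balls.

We need two geometric estimates. Both rest on the following lemma of Bollobás and Meir [3]: in a Euclidean MST, the open balls of radius $\|e\|/4$ centered at the midpoints of the edges $e$ are pairwise disjoint.

*Lemma 8:* Consider a Euclidean MST of a finite set $U\subset\mathbb R^d$.

1. If $U$ lies in a ball of radius $r$, then $\sum_e\|e\|^d\le(6r)^d$.
2. If $U$ lies on a sphere of radius $r$, then $\sum_e\|e\|^{d-1}\le30^dr^{d-1}$.

*Proof:* Scale so that $r=1$. The midpoint balls lie in a ball of radius $3/2$, and comparing volumes gives part 1.

For part 2, let $0<h\le1$ and take a maximal subset of the sphere with pairwise distances at least $h$. The open balls of radius $h/2$ around its points are disjoint and lie in a shell of width $h$. So its size is at most
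$$\frac{(1+h/2)^d-(1-h/2)^d}{(h/2)^d}\le2d\,(3/h)^{d-1}.$$
The open balls of radius $h$ around these points cover the sphere. Hence any open ball of radius $h$ centered on the sphere contains at least a fraction $(h/3)^{d-1}/(2d)$ of its surface.

The midpoint of an edge of length $\ell\le1/2$ is within $\ell^2/4\le\ell/8$ of the sphere. Its midpoint ball therefore contains an open ball of radius $\ell/8$ centered on the sphere. By disjointness, these edges contribute at most $2d\cdot24^{d-1}$. By part 1, the longer edges contribute at most $2\cdot6^d$. The total is at most $30^d$. ■

*Lemma 9:* Let $x_1,\dots,x_j\in B(u,r)$ with $1\le j\le k$, and let $h_i$ be the distance from $x_i$ to the boundary sphere. Some connected graph on $\{u,x_1,\dots,x_j\}$ has weight at most
$$3\cdot90^dk^\eta r^\kappa+9^d\sum_ih_i^\kappa.$$

*Proof:* By continuity, we may assume that the radial projections $y_i$ of the points $x_i$ onto the sphere are well defined and distinct. A Euclidean MST of the points $y_i$ satisfies
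$$\sum_e\|e\|^\kappa\le2\cdot30^dk^\eta r^\kappa.$$
For $d-1\le\kappa<d$, this follows from Lemma 8 and $\|e\|\le2r$. For $\kappa<d-1$, it follows from Lemma 8 and Hölder's inequality, as there are fewer than $k$ edges.

Two edges at a vertex of this tree form an angle of at least $\pi/3$. Their unit direction vectors are thus at distance at least $1$, and a volume comparison bounds the degrees by $3^d$. Replace each edge $y_ay_b$ by $x_ax_b$, and use
$$\|x_ax_b\|^\kappa\le3^d\big(h_a^\kappa+\|y_ay_b\|^\kappa+h_b^\kappa\big).$$
Summing over the edges and adding the edge $ux_1$ gives the bound. ■

The groups will come from a standard hierarchy of nets. For all sufficiently small integers $i$, let $D_i=D$. For larger $i$, let $D_i$ be a maximal subset of $D_{i-1}$ with pairwise distances at least $2^i$. Give each $x\in D_{i-1}$ a parent in $D_i$ at distance less than $2^i$, choosing $x$ itself if $x\in D_i$.

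The *cell* of level $i$ with *center* $x\in D_i$ consists of the destinations whose ancestor in $D_i$ is $x$. They lie within distance $2^{i+1}$ of $x$. Regarded as sets, the cells form a laminar family of at most $2k-1$ members, which includes $D$ and all singletons and is computable in polynomial time.

A center is also the center of every lower-level cell that contains it. In particular, each cell $Q$ has a well-defined center $o(Q)\in Q$. Let $\mathrm{rad}(Q)=\max_{t\in Q}\|o(Q)\,t\|$, and put
$$J=\min\{k,(21d)^d\},\qquad C_1=100^dJ^\eta,\qquad C_2=300^dk^\eta.$$
The next lemma takes the place of the Steiner tree bound used in Theorem 7.

*Lemma 10:* There is a partition $\mathcal A$ of $D$ into cells such that:

1. some family of balls centered at nodes, of total cost at most $3\,\mathrm{opt}$, has each cell of $\mathcal A$ inside one of its members;
2. $\sum_{Q\in\mathcal A}\mathrm{rad}(Q)^\kappa\le C_1\,\mathrm{opt}$;
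3. $s$ and the centers of the cells of $\mathcal A$ have a Steiner tree in $G$ of weight at most $C_2\,\mathrm{opt}$.

*Proof:* The *owner* of a destination $t$ is the first node $v$ on the path of $T$ from $s$ to $t$ for which $t\in B_v$. It is the parent of $t$ in $T$ or an earlier node, so $r_v>0$.

For an owner $v$, let $i$ be the largest integer with $2^{i+2}\le r_v/d$, and let $\mathcal C_v$ be the set of level-$i$ cells that meet $B_v$. The cells in $\bigcup_v\mathcal C_v$ cover $D$. Let $\mathcal A$ consist of the maximal ones.

A cell of $\mathcal C_v$ has radius at most $r_v/(2d)$, so it lies in $B(v,(1+1/d)r_v)$. Since $(1+1/d)^\kappa<3$, part 1 follows.

Let $j=|\mathcal C_v|$. The centers of these cells lie in $B(v,5r_v/4)$ and are more than $r_v/(8d)$ apart. Comparing volumes gives $j\le(1+20d)^d$, so $j\le J$. Also $1-\kappa/d\le\eta+1/d$, and hence
$$11^dj^{1-\kappa/d}\le21d\cdot11^dJ^\eta\le C_1.\tag{3}$$
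Using $j^{1/d}\le21d$, we get
$$\sum_{Q\in\mathcal C_v}\mathrm{rad}(Q)^\kappa\le j\Big(\frac{r_v}{2d}\Big)^\kappa\le j^{1-\kappa/d}(11r_v)^\kappa\le C_1r_v^\kappa.$$
Summing over the owners proves part 2.

For part 3, take a Euclidean MST of $v$ and the centers of the cells in $\mathcal C_v$. By Lemma 8, Hölder's inequality and (3), its weight is at most $j^{1-\kappa/d}(7.5r_v)^\kappa\le C_1r_v^\kappa$. These trees join all the required centers to owners, with total weight at most $C_1\,\mathrm{opt}$. It remains to join the owners to $s$.

Restrict $T$ to the paths from $s$ to the owners, and decompose the result into paths. Each path $P$ ends at an owner $v$. Extend it by an edge from $v$ to a destination $t_P$ owned by $v$. This edge has weight at most $r_v^\kappa$, so the extended paths still have total weight at most opt.

Let $P$ be a side path of $u$. It starts in $B_u$. It ends outside $B_u$, because $u$ precedes the owner of $t_P$. So some edge of $P$ goes from a node $x_P\in B_u$ to a node outside $B_u$. The distance $h_P$ from $x_P$ to the boundary of $B_u$ is at most the length of that edge, and therefore
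$$h_P^\kappa\le\omega(P).$$
The node $u$ has at most $k$ side paths. Use Lemma 9 to connect $u$ with their nodes $x_P$.

Every side path is now connected to the node from which it branches, so all paths are connected to $s$. Each path is a side path of at most one node. The weight of everything constructed is thus at most
$$\big(C_1+1+3\cdot90^dk^\eta+9^d\big)\,\mathrm{opt}\le C_2\,\mathrm{opt}.\qquad■$$

The partition in Lemma 10 depends on $T$. We next compute one that is nearly as good. Let $\mathcal B$ be the family of balls $B(v,\|vt\|)$ with $v\in V$ and $t\in D$, and let $r_B$ be the radius of $B\in\mathcal B$.

*Lemma 11:* In polynomial time one can find a partition $\mathcal A$ of $D$ into cells, and numbers $x_B\ge0$ for $B\in\mathcal B$, such that:

1. $\sum_Br_B^\kappa x_B\le3g$, and $\sum_{B\supseteq Q}x_B\ge1/3$ for all $Q\in\mathcal A$;
2. $\sum_{Q\in\mathcal A}\mathrm{rad}(Q)^\kappa\le3C_1g$;
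3. $s$ and the centers of the cells of $\mathcal A$ have a Steiner tree in $G$ of weight at most $6C_2g$.

*Proof:* We use nonnegative variables $x_B$ for the balls, $a_Q$ for the cells, and $z_e$ for the edges of $G$. Let $Q^+$ be the smallest cell properly containing $Q$, with the convention $a_{D^+}=0$. Write $\partial W$ for the set of edges with exactly one end in $W$. Consider the linear constraints
$$\begin{aligned}
&a_{Q^+}\le a_Q\le\sum_{B\supseteq Q}x_B&&\text{for all cells }Q,\\
&a_{\{t\}}=1&&\text{for all }t\in D,\\
&\sum_{e\in\partial W}z_e\ge1-a_{Q^+}&&\text{for all }Q\text{ and }W\text{ with }o(Q)\in W\subseteq V\setminus\{s\},
\end{aligned}$$
together with the budgets
$$\sum_Br_B^\kappa x_B\le3g,\qquad\sum_Q\mathrm{rad}(Q)^\kappa(a_Q-a_{Q^+})\le C_1g,\qquad\sum_e\omega(e)z_e\le C_2g.$$

This system is feasible by Lemma 10. Set $a_Q=1$ if $Q$ is contained in a cell of that partition, and $a_Q=0$ otherwise. Let $x$ indicate its balls, shrunk to members of $\mathcal B$, and let $z$ indicate its Steiner tree. Only the cut constraints need comment. If $a_{Q^+}=0$, then the cell of the partition that contains $o(Q)$ is a subset of $Q$. Its center is therefore $o(Q)$, so $o(Q)$ lies on the Steiner tree.

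The cut constraints can be separated by minimum-cut computations, so a feasible solution can be found in polynomial time. For $\theta\in[1/3,2/3]$, the family
$$\mathcal A_\theta=\{Q:\ a_{Q^+}<\theta\le a_Q\}$$
is a partition of $D$. For uniformly random $\theta$, it contains $Q$ with probability at most $3(a_Q-a_{Q^+})$. So some $\theta$ satisfies part 2, and we find one by trying the $O(k)$ different outcomes.

Part 1 holds because $a_Q\ge1/3$ for $Q\in\mathcal A_\theta$. For these cells we also have $1-a_{Q^+}\ge1/3$, so $3z$ has value at least $1$ on every cut separating one of their centers from $s$. By Goemans and Williamson [12], any nonnegative edge vector with this property has at least half the weight of a Steiner minimum tree for these nodes. This proves part 3. ■

*Theorem 12:* For all $d\ge2$ and $\kappa\ge1$, Min-Power Asymmetric Multicast Routing in $\mathbb R^d$ has a deterministic polynomial-time algorithm with approximation ratio
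$$3\eta\ln k+O\big(d+\eta\min\{\ln k,\ d\ln d\}\big),$$
where the implied constant is absolute. In particular, the ratio is $O(d)$ for $\kappa\ge d-1$.

*Proof:* For $\kappa\ge d$, use Theorem 7. Otherwise, compute $\mathcal A$ and $x$ by Lemma 11, and run BSF with $D'$ equal to the set of centers. By Lemma 6, all centers are reached with power at most
$$(5.79+3\ln(6C_2))\,g=(3\eta\ln k+O(d))\,g.\tag{4}$$

A ball $B\in\mathcal B$ that contains a cell $Q\in\mathcal A$ can now be served at cost $2r_B^\kappa$: the node $o(Q)$ transmits to the center of $B$, which then transmits to all of $B$. Alternatively, $Q$ can be served directly from $o(Q)$ at cost $\mathrm{rad}(Q)^\kappa$.

We choose balls greedily. Let $\Psi$ be the sum of $\mathrm{rad}(Q)^\kappa$ over the cells of $\mathcal A$ not yet contained in a chosen ball. Let $y(B)$ be the decrease in $\Psi$ that choosing $B$ would cause. By Lemma 11,
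$$\sum_B3x_B\,y(B)\ge\Psi,\qquad\sum_B3x_B\cdot2r_B^\kappa\le18g.$$
So, if $\Psi>0$, some ball has $y(B)>0$ and $2r_B^\kappa\le18g\,y(B)/\Psi$. We choose such balls while $\Psi>18g$, which takes at most $k$ steps. We then serve the remaining cells directly.

Initially $\Psi\le3C_1g$. By Lemma 4 with $a=18g$ and $b=0$, this phase uses power at most
$$18\,(1+\ln^+(C_1/6))\,g=O(d+\eta\ln J)\,g.\tag{5}$$
All destinations are now reached. Adding (4) and (5), and using $g\le(1+1/(100k))\,\mathrm{opt}$, proves the theorem. ■

*Corollary 13:* Min-Power Asymmetric Multicast Routing can be approximated within an absolute constant in the plane for every $\kappa\ge1$, and in three dimensions for every $\kappa\ge2$.

## IV. SUMMARY

We have strengthened the $c\rho$-approximation of Wan *et al.* [17] in two ways. For $\kappa\ge d$, the dependence on $c$ becomes logarithmic. The range of exponents with a constant ratio widens to $\kappa\ge d-1$, where the ratio is $O(d)$.

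For fixed $d\ge3$ and $\kappa>1$, the best polynomial-time ratio is now known up to an absolute constant factor. If $\kappa\ge d-1$, it is $\Theta(d)$ unless $\mathrm P=\mathrm{NP}$. If $\kappa<d-1$, it lies between $(1-o(1))\eta\ln k$ and $(3+o(1))\eta\ln k$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

The constants for $\kappa<d$ are large, and we have not tried to optimize them. It remains open to determine the leading constants in both ranges, and to make the reduction of Theorem 3 deterministic.
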